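\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\ttheta}{\boldsymbol{\theta}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\spn}{span}

\title{Identifying Viral Load Trajectories with Unknown Time Origins: Nonparametric Margins under a Gaussian Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routine surveillance may provide two viral load measurements on a patient, with a known gap between them but an unknown day of infection. For a trajectory that reaches a steady state on day $d$, Woodbridge, Mandel, Goldberg and Huppert proved identifiability under multivariate normality, using all gaps $1,\ldots,d-1$. In this paper the daily distributions are left unspecified. We assume that they are linearly independent and continuous above a possible detection limit, that the dependence within a patient follows a Gaussian copula with unknown, possibly zero, correlations, and that each of the days $1,\ldots,d$ can be the day of the first test. For every $d\ge3$, gaps of one and two days then identify all daily distributions, the distribution of the day of the first test, and the correlations at those gaps. No single gap identifies the model. Among sets of gaps shorter than $d/2$, we determine exactly which ones do, in terms of a greatest common divisor and the parity of $d$.
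\end{abstract}

Keywords: Gaussian Copula, Identifiability, Nonparametric Mixture, Sampling Design

\section{Introduction}

The course of the viral load (VL) after infection guides decisions on testing and isolation. Measuring it directly requires daily tests that begin before infection. Surveillance records are much cheaper, but they hold few tests per patient and do not show when the patient was infected. One must therefore ask whether such records determine the trajectory at all, and how far the answer depends on the assumed shape of the VL distribution.

Unknown time origins have long been studied in HIV research \citep{berman1990}. More recently, \citet{wang2022} and \citet{mohammadi2026} aligned individual biomarker histories for use in survival analysis. The latter work needs no parametric model, and takes the uniqueness of its population registration target as an assumption. Our starting point is \citet{woodbridge2023}, who introduced the discrete-time model used here. Their Proposition~1 shows that pairs of measurements identify the model if the trajectory is multivariate normal, the days $1,\ldots,d$ have distinct mean--variance pairs, each of these days can be the day of the first test, and every gap $1,\ldots,d-1$ is sampled. The proof rests on the identifiability of normal mixtures \citep{yakowitz1968}. Those authors raise two further questions: what happens far from normality, for instance when recovered patients contribute a point mass, and how the gaps should be chosen.

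Without a parametric family, two measurements are usually too few. A nonparametric mixture of products of two distributions is not identifiable in general \citep{hall2003}. The standard positive results use three measurements, both for mixtures \citep{allman2009} and for hidden Markov models \citep{gassiat2016a}. Two suffice under further structure, such as components that are translates of one distribution \citep{gassiat2016b}. For dependent measurements, \citet{levine2022} give an estimation algorithm for copula mixtures with nonparametric margins, and \citet{liu2026} proves identifiability of copula mixtures whose components share their margins.

In this paper, we keep the dependence structure of the normal model, namely its Gaussian copula, and let each day have its own unknown distribution. These distributions must be linearly independent and continuous above a detection limit, where they may have a point mass. As before, each day can be the day of the first test. We prove two main results.
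\begin{itemize}
\item For every $d\ge3$, the gaps $1$ and $2$ identify the model (Proposition~\ref{prop:two}). If all gaps are sampled, the assumption on the day of the first test is needed for day~1 only.
\item Let the largest sampled gap $K$ satisfy $2K<d$, and let $\gamma$ be the greatest common divisor of all sums of two gaps, equal or not. The model is identifiable if and only if there are at least two gaps, $\gamma\le2$, and $\gamma$ divides $d-K$ (Proposition~\ref{prop:design}).
\end{itemize}
The first result contains that of \citet{woodbridge2023} for $d\ge3$. Both cover independent days and banded correlations. In those cases the mixture observed at one gap need not determine its components, and identification comes from the way the same days recur at different gaps.

Section 2 sets up the model, and Section 3 proves the main results. Section 4 shows that neither linear independence nor the restriction on dependence can simply be omitted, and gives two further results for normal margins. Section 5 discusses what remains open. An analytic lemma is proved in the appendices.

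\section{Model}

Fix $d\ge2$. Let $y_j$ be the outcome on day $j$ after infection, $j=1,\ldots,2d-1$, and let $F_j$ be its distribution. We use one symbol for a distribution and its distribution function. Day $d$ begins the steady state:
\[
F_j=F_d\qquad\text{for all } j\ge d .
\]
When the $F_j$ have means, these form the mean trajectory $\ttheta$. Let $L\in[-\infty,\infty)$ be a known detection limit and put $I=(L,\infty)$. Each $F_j$ has no mass below $L$ and no atom in $I$. For $L=-\infty$ this says only that $F_j$ is continuous. No density or moment is required.

The dependence is given by
\begin{equation}\label{eq:copula}
y_j=F_j^{-1}(\Phi(\epsilon_j)),\qquad (\epsilon_1,\ldots,\epsilon_{2d-1})\sim\mathcal N(0,R),
\end{equation}
where $F_j^{-1}$ is the quantile function, $\Phi$ is the standard normal distribution function, and $R=(\rho_{jl})$ is an unknown correlation matrix with $|\rho_{jl}|<1$ for $j\ne l$. Normal $F_j$ give the multivariate normal model. We write $P(\rho;A,B)$ for the law of a pair built in this way from margins $A,B$ and correlation $\rho$. In particular, $P(0;A,B)$ is the product measure $A\otimes B$.

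The first test is taken on an unobserved day $x\in\{1,\ldots,d\}$, with probabilities $\q=(q_1,\ldots,q_d)$. The second is taken $\Delta$ days later. The variables $x$ and $\Delta$ and the trajectory are independent, and we observe $(y_x,y_{x+\Delta},\Delta)$. The support $D\subseteq\{1,\ldots,d-1\}$ of $\Delta$ is called the \emph{design}. The data thus determine the laws
\begin{equation}\label{eq:P}
P_k=\sum_{j=1}^d q_j\,P(\rho_{j,j+k};F_j,F_{j+k}),\qquad k\in D .
\end{equation}
The margins of $P_k$ are $G_0$ and $G_k$, where $G_k=\sum_{j=1}^d q_jF_{j+k}$.

\section{Model Identification}

We work under the following conditions.
\begin{itemize}
\item \textbf{Condition 1}. The restrictions of the measures $F_1,\ldots,F_d$ to $I$ are linearly independent.
\item \textbf{Condition 2}. $q_j>0$ for $j=1,\ldots,d$.
\end{itemize}
Distinct normal distributions are linearly independent \citep{yakowitz1968}. In the normal model these are therefore exactly the two conditions of \citet{woodbridge2023}.

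We say that $D$ \emph{identifies the model} if any two parameter values that satisfy the conditions and give the same $P_k$, $k\in D$, have the same $F_1,\ldots,F_d$, the same $\q$, and the same $\rho_{j,j+k}$ for $j\le d$ and $k\in D$. The other correlations do not enter \eqref{eq:P}, here or in the normal model. Quantities belonging to the second parameter value carry a prime.

The following lemma reduces the problem to that of independent days. Its proof is in Appendix~I.

\begin{lemma}\label{lem:reduce}
For $i=1,\ldots,m$, let $c_i\in\mathbb R$ and $\rho_i\in(-1,1)$, and let $A_i,B_i$ be distributions with no atom in $I$. If the signed measure $\sum_i c_iP(\rho_i;A_i,B_i)$ vanishes on $I^2$, then so does $\sum_{i:\rho_i=\rho}c_i\,A_i\otimes B_i$, for every $\rho$.
\end{lemma}

Suppose that $P_k=P_k'$. Applied to their difference, the lemma gives
\begin{equation}\label{eq:byrho}
\sum_{j:\rho_{j,j+k}=\rho}q_j\,F_j\otimes F_{j+k}
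=\sum_{j:\rho'_{j,j+k}=\rho}q'_j\,F'_j\otimes F'_{j+k}\qquad\text{on } I^2 .
\end{equation}
Summing over $\rho$ shows that the measure
\begin{equation}\label{eq:M}
M_k=\sum_{j=1}^d q_j\,F_j\otimes F_{j+k}
\end{equation}
agrees with $M_k'$ on $I^2$. The two measures also have the same margins $G_0,G_k$, and $L$ is the only possible outcome outside $I$. Hence $M_k=M_k'$, that is, $P_k$ determines $M_k$.

Once the $F_j$ and $\q$ are identified, \eqref{eq:byrho} and Condition 1 give $\rho_{j,j+k}=\rho'_{j,j+k}$ whenever $q_j>0$. It therefore suffices to recover the $F_j$ and $\q$ from the $M_k$. We treat the $M_k$ as tensors over the finite-dimensional space spanned by all the $F_j$ and $F'_j$. A linear functional $\ell$ on that space can be applied to either factor. For example, $(\ell\otimes\id)M_k=\sum_j q_j\ell(F_j)F_{j+k}$.

\subsection{Two gaps suffice}

\begin{proposition}\label{prop:two}
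Let $d\ge3$.
\begin{enumerate}
\item[(a)] Under Conditions 1--2, every design that contains $1$ and $2$ identifies the model.
\item[(b)] If $D=\{1,\ldots,d-1\}$, Condition 2 can be replaced by $q_1>0$. All the $F_j$ and $\q$ are then identified, and so is $\rho_{j,j+k}$ for $k\in D$ and $q_j>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Condition 1, there is a linear map $\tau$ on $\spn(F_1,\ldots,F_d)$ with $\tau F_j=F_{j+1}$ for all $j$. It fixes $F_d$.

We begin with (b). For $k\le d-2$, the measure $G_k$ equals $q_1F_{k+1}$ plus a combination of $F_{k+2},\ldots,F_d$, and $G_{d-1}=F_d$. Thus $G_0,\ldots,G_{d-1}$ is a basis of the domain of $\tau$. The relations $\tau G_k=G_{k+1}$ for $k\le d-2$ and $\tau G_{d-1}=G_{d-1}$ identify $\tau$. Next,
\[
M_{d-2}-M_{d-1}=q_1\,F_1\otimes(F_{d-1}-F_d)
\]
is a nonzero tensor of rank one. It identifies $F_1$, which has total mass one. Then $F_j=\tau^{j-1}F_1$, and $\q$ is the coefficient vector of $G_0$.

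For (a), let $k<l$ be two gaps. As $\ell$ varies, the numbers $q_j\ell(F_j)$ take arbitrary values, so $(\ell\otimes\id)M_k$ ranges over $\spn(F_{k+1},\ldots,F_d)$. On this space $\tau^{l-k}$ is identified by
\begin{equation}\label{eq:shift}
\tau^{l-k}(\ell\otimes\id)M_k=(\ell\otimes\id)M_l .
\end{equation}
Taking $k=1$ and $l=2$ identifies $M_r=(\id\otimes\tau^{r-1})M_1$ for every $r\ge1$. The proof of (b) now applies.
\end{proof}

Reading a transition map from two moment arrays, as in \eqref{eq:shift}, is a familiar device in spectral methods for hidden Markov models \citep{hsu2012}.

Two remarks follow from the argument. First, under Conditions 1--2,
\[
M_k=\sum_{j<d-k}q_j\,F_j\otimes F_{j+k}+\Big(\sum_{j=d-k}^d q_jF_j\Big)\otimes F_d
\]
has rank $d-k$. Since Lemma~\ref{lem:reduce} allows any number of terms, $d$ itself is identified. Second, the recovery of the $F_j$ and $\q$, here and in the next subsection, uses only the linear independence of the unrestricted measures. It therefore also covers a steady state that is a point mass at $L$.

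\subsection{Choice of the gaps}

For a design $D$ define
\[
K=\max D,\qquad \gamma=\gcd\{k+l:\ k,l\in D\},
\]
where $k=l$ is allowed. We write $p=d-1$, $[p]=\{1,\ldots,p\}$ and $\pm D=D\cup(-D)$.

\begin{proposition}\label{prop:design}
Assume Conditions 1--2. For any $d\ge2$, a design with a single gap does not identify the model. If $|D|\ge2$ and $d>2K$, then $D$ identifies the model if and only if
\begin{equation}\label{eq:crit}
\gamma=1,\qquad\text{or}\qquad \gamma=2\ \text{ and }\ d-K\text{ is even}.
\end{equation}
\end{proposition}

For example, $\{2,3\}$ identifies the model for every $d\ge7$. This design appears, with $d=14$, in the simulations of \citet{woodbridge2023}. For $d\ge7$, the design $\{1,3\}$ identifies the model exactly when $d$ is odd. For $d\ge9$, the design $\{2,4\}$ does so exactly when $d$ is even.

Sufficiency rests on a combinatorial lemma. Its walk inside an interval is in the spirit of the periodicity theorem of \citet{fine1965}.

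\begin{lemma}\label{lem:walk}
Suppose that $|D|\ge2$, $p\ge2K$, and \eqref{eq:crit} holds. Let $\preceq$ be a relation on $[p]$ such that
\begin{equation}\label{eq:rule}
a\preceq b,\quad s\in\pm D,\quad b+s\in[p]
\quad\Longrightarrow\quad a+s\in[p]\ \text{ and }\ b+s\preceq a+s .
\end{equation}
Then $a\preceq b$ implies $a=b$.
\end{lemma}

\begin{proof}
Let $a\preceq b$, let $t$ be a sum of $r$ elements of $\pm D$, and suppose that $a+t,b+t\in[p]$. We claim that $a+t\preceq b+t$ if $r$ is even, and $b+t\preceq a+t$ if $r$ is odd. By \eqref{eq:rule} and induction on $r$, it suffices to find one summand $s$ with $b+s\in[p]$. If all summands have the same sign, any of them will do, since $b+s$ lies between $b$ and $b+t$. Otherwise, take a positive summand if $b\le K$ and a negative one if $b>K$. This works because $p\ge2K$.

The sums with an even number of terms form the group $\gamma\mathbb Z$, since $k-l=(k+l)-(l+l)$. Those with an odd number form $K+\gamma\mathbb Z$. Hence, if $a\preceq b$ and $a+t,b+t\in[p]$, then
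\begin{equation}\label{eq:move}
a+t\preceq b+t\ \ \text{for } t\in\gamma\mathbb Z,\qquad
b+t\preceq a+t\ \ \text{for } t\in K+\gamma\mathbb Z .
\end{equation}
On the other hand, \eqref{eq:rule} with $s=-K$ and with $s=K$ rules out, respectively,
\[
\text{(i)}\ \ a^*\preceq b^*\ \text{ with } a^*\le K<b^*,\qquad\qquad
\text{(ii)}\ \ p-K+1\preceq p-K .
\]

Suppose that $a\preceq b$ and $a\ne b$. The reflection $j\mapsto p+1-j$ preserves property \eqref{eq:rule}, so we may assume $h=b-a>0$. If $h=p-1$, then $(a,b)=(1,p)$ is of type (i). So let $h\le p-2$. The integers $b^*$ with
\[
\max(K,h)<b^*\le\min(K+h,p)
\]
satisfy $1\le b^*-h\le K<b^*\le p$. There are $\min(K,h,p-K,p-h)$ of them, which is at least $\min(h,2)$ because $K\ge2$. If $\gamma=1$ or $h\ge2$, one of them is congruent to $b$ modulo $\gamma$, and \eqref{eq:move} produces (i).

The case $\gamma=2$, $h=1$ remains. If $K-a$ is even, $t=K-a$ produces (i). If $K-a$ is odd, take $t=p-K-a$. By \eqref{eq:crit}, $p-K$ is odd, so $t\equiv K\pmod2$, and \eqref{eq:move} produces (ii). Every case is contradictory.
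\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}: sufficiency]
Choose $k<l$ in $D$. By \eqref{eq:shift}, $\tau^{l-k}$ is identified on $\spn(F_{k+1},\ldots,F_d)$. Applying it $d$ times to $G_k$ gives $F_d$. Hence $F_d=F'_d$.

Put $U_j=F_j-F_d$ for $j\in[p]$. These measures are linearly independent, and so are the $U'_j$. The following are identified:
\begin{align}
G_k-F_d&=\sum_{j=1}^{p-k}q_jU_{j+k}, && k\in D\cup\{0\},\label{eq:g}\\
N_k:=M_k-G_0\otimes F_d-F_d\otimes G_k+F_d\otimes F_d&=\sum_{j=1}^{p-k}q_j\,U_j\otimes U_{j+k}, && k\in D.\label{eq:N}
\end{align}

For $J\subseteq[p]$ let $V_J=\spn\{U_j:j\in J\}$, and call $J$ \emph{matched} if $V_J=V'_J$. The empty set is matched. Unions of matched sets are matched, and by linear independence so are intersections. For $s\in\pm D$ define
\[
J_s=\{j\in[p]:\ j+s\in[p]\setminus J\}.
\]
Let $k\in D$, and let $\ell$ range over the functionals that vanish on $V_J$. The values $\ell(U_j)$, $j\notin J$, are arbitrary. By \eqref{eq:N} and Condition 2, $(\id\otimes\ell)N_k$ ranges over $V_{J_k}$ and $(\ell\otimes\id)N_k$ ranges over $V_{J_{-k}}$. The same holds with primes. So if $J$ is matched, then every $J_s$ is matched. In particular $[p]=\emptyset_K\cup\emptyset_{-K}$ is matched, as $p\ge2K$.

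Write $a\preceq b$ if every matched set that contains $b$ also contains $a$. We check \eqref{eq:rule}. Let $a\preceq b$ and $b+s\in[p]$. The matched set $\emptyset_s$ contains $b$, hence $a$, so $a+s\in[p]$. If a matched set $J$ contained $a+s$ but not $b+s$, then $J_s$ would contain $b$ but not $a$. Hence $b+s\preceq a+s$.

By Lemma~\ref{lem:walk}, the intersection of the matched sets containing $j$ is $\{j\}$. Thus $U'_j=\lambda_jU_j$ for some scalars $\lambda_j$. Comparing coefficients in \eqref{eq:g} for $k=0$ and $k=K$, and in \eqref{eq:N} for $k=K$, we get
\[
q'_j\lambda_j=q'_j\lambda_{j+K}=q'_j\lambda_j\lambda_{j+K}=q_j,\qquad j\le p-K .
\]
Hence $\lambda_j=\lambda_{j+K}=1$ for $j\le p-K$, and these indices cover $[p]$. So $F'_j=F_j$ for all $j$, and $G_0$ determines $\q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}: necessity]
In each case we construct two parameter values with the same $M_k$, $k\in D$, and different mean trajectories. The days are independent, so $P_k=M_k$. Let $H_1,\ldots,H_d$ be uniform distributions on disjoint bounded subintervals of $I$. We take $F_j=\sum_aS_{ja}H_a$, where $S$ is an invertible matrix with positive entries and unit row sums. Condition 1 then holds.

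\textbf{A single gap $k$}. Let $T$ be the $d\times d$ matrix with ones in the positions $(j,\min(j+1,d))$ and zeros elsewhere. The coefficients of $M_k$ in the basis $H_a\otimes H_b$ form the matrix
\[
W=S^{\top}\operatorname{diag}(\q)\,T^kS .
\]
The pair $(S,\q)$ ranges over an open set of dimension $d^2-1$. The matrix $W$ lies in the affine space of matrices with entry sum one, which has the same dimension. Since $T$ is singular, so is $W$, and the singular matrices have empty interior in that space. By invariance of domain, a continuous injection from an open subset of $\mathbb R^N$ into $\mathbb R^N$ has open image. So two different pairs $(S,\q)$ and $(S',\q')$ give the same $W$. The row sums of $W$ are $S^\top\q$, and therefore $S\ne S'$. We finally place the $H_a$ so that their vector of means is outside the kernel of $S-S'$.

\textbf{Several gaps}. Now let $d>2K$ and suppose that \eqref{eq:crit} fails. Put $g=\gcd D$, and call the residue classes modulo $g$ in $[p]$ \emph{chains}. Each term of \eqref{eq:M} involves only one chain and $F_d$. We have $\gamma=2g$ if all the ratios $k/g$, $k\in D$, are odd, and $\gamma=g$ otherwise. Choose the $F_j$ with distinct means, and let all $q_j=1/d$.

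The lengths of the chains differ by at most one. If $g\ge3$, or if $g=2$ and $p$ is even, two chains have the same length. Exchanging their distributions, in order, leaves every $M_k$ unchanged.

In the remaining cases, failure of \eqref{eq:crit} means that $g=2$, $\gamma=4$ and $p$ is odd, or that $g=1$, $\gamma=2$ and $p$ is odd. In both, all ratios $k/g$ are odd and some chain has odd length $m$. Let $E_1,\ldots,E_m$ be its distributions in order, and put $E_i=F_d$ for $i>m$. For small $e>0$ define
\[
E'_1=\frac{E_1+eE_2}{1+e},\qquad
E'_i=E_i+e(E_{i+1}-E_{i-1})\quad(i\ge3\text{ odd}),\qquad
E'_i=E_i\quad(i\text{ even}).
\]
Note that $E'_i=F_d$ for $i>m$. Give the first day of the chain probability $(1+e)/d$ and day $d$ probability $(1-e)/d$, and leave everything else unchanged. For small $e$ the new matrix $S'$ is still positive and invertible, so Conditions 1--2 hold.

Let $k\in D$ and $r=k/g$. Exactly one of $i$ and $i+r$ is odd. Hence $M'_k-M_k$ is $e/d$ times
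\begin{multline*}
E_2\otimes E_{1+r}+\sum_{\substack{3\le i\le m\\ i\text{ odd}}}(E_{i+1}-E_{i-1})\otimes E_{i+r}\\
+\sum_{\substack{2\le i<m\\ i\text{ even}}}E_i\otimes(E_{i+r+1}-E_{i+r-1})-F_d\otimes F_d .
\end{multline*}
For even $i<m$, the terms with first factor $E_i$ cancel. What is left is $E_{m+1}\otimes E_{m+r}-F_d\otimes F_d=0$. Thus $M'_k=M_k$, although $E'_1$ and $E_1$ have different means.
\end{proof}

\section{Role of the assumptions}

\subsection{Two counterexamples}

\textbf{Distinct distributions are not enough}. Condition 1 cannot be weakened to distinctness, even if all gaps are sampled. Take independent days with $F_d=H_1$ and $F_j=(1-u_j)H_1+u_jH_2$ for $j\in[p]$, where the $u_j\in(0,1)$ are distinct. By \eqref{eq:g}--\eqref{eq:N}, all the $P_k$ are determined by the $2p-1$ numbers
\[
\sum_{j=1}^{p-k}q_ju_{j+k}\quad(0\le k<p),\qquad
\sum_{j=1}^{p-k}q_ju_ju_{j+k}\quad(1\le k<p).
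\]
The parameters range over an open set of dimension $2p$. By invariance of domain, two parameter values give the same numbers. Given the $u_j$, the first $p$ numbers determine $\q$ through a triangular system. The two values must therefore differ in some $u_j$, and hence in $\ttheta$.

\textbf{The dependence must be restricted}. Let $y_1,y_2,\ldots$ be independent, with $F_1,\ldots,F_d$ satisfying Condition 1 and having distinct means. Let $\zeta$ be uniform on $\{0,1\}$ and $x'$ uniform on $\{1,\ldots,d\}$, independent of each other and of the $y_j$. Put
\[
y'_j=y_{j+\zeta},\qquad x=\min(x'+\zeta,d).
\]
Then $F'_j=(F_j+F_{j+1})/2$. Both $(x,y)$ and $(x',y')$ satisfy Conditions 1--2 and all assumptions of Section 2, except that $y'$ need not satisfy \eqref{eq:copula}. The sequences $(y_{x+k})_{k\ge0}$ and $(y'_{x'+k})_{k\ge0}$ have the same law, because $y_d,y_{d+1},\ldots$ are i.i.d. With unrestricted dependence, even complete follow-up after the first test fails to identify $\ttheta$.

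\subsection{Normal margins}

In this subsection $L=-\infty$, and all $F_j$ and $F'_j$ are normal. The designs can then be classified with no restriction on $K$. Let $\Gamma$ be the graph on $[p]$ that joins two days when their distance belongs to $D$.

\begin{proposition}\label{prop:normal}
Let $d\ge2$. Under Conditions 1--2, a design $D$ identifies the multivariate normal model if and only if no two distinct connected components of $\Gamma$ are translates of each other.
\end{proposition}

\begin{proof}
By linear independence of normal distributions, $G_0=G'_0$ gives a permutation $\pi$ of $\{1,\ldots,d\}$ with $F'_j=F_{\pi(j)}$ and $q'_j=q_{\pi(j)}$. For such parameters, $M_k=M'_k$ holds exactly when $\pi$ commutes with $j\mapsto\min(j+k,d)$. Suppose this is so for all $k\in D$. Then $\pi$ fixes $d$, the only fixed point of these maps. It follows that $\pi$ is an automorphism of $\Gamma$, and that $\pi(j)-j$ is constant on each component. If no two components are translates, $\pi$ is the identity, and \eqref{eq:byrho} identifies the correlations.

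Conversely, the permutation that exchanges two components by translation commutes with all these maps. With independent days it gives a second parameter value with the same $P_k$.
\end{proof}

In particular, the single gap $1$ identifies the normal model for every $d\ge2$. By Propositions~\ref{prop:two} and~\ref{prop:design}, dropping normal margins raises the smallest number of gaps needed from one to two when $d\ge3$.

With normal margins and all gaps, the copula assumption is unnecessary for the daily distributions. Different days before $d$ may also share a distribution, as happens on a plateau.

\begin{proposition}\label{prop:ties}
Let $D=\{1,\ldots,d-1\}$. Consider trajectories with normal margins and an arbitrary joint law, such that $q_1>0$ and $F_j\ne F_d$ for $j<d$. In this class, all the $F_j$ and $\q$ are identifiable.
\end{proposition}

\begin{proof}
We have $F_d=G_{d-1}$, and $G_{p-r}-F_d=\sum_{j=1}^rq_jU_{p-r+j}$ for $r\in[p]$. The left side has a unique expansion in normal distributions. The coefficient of $F_d$ in it is $-(q_1+\cdots+q_r)$, which identifies $\q$. Since $q_1>0$, the same equations then give $U_p,U_{p-1},\ldots,U_1$ in turn.
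\end{proof}

\section{Discussion}

Under a Gaussian copula and Conditions 1--2, two tests per patient determine the whole distribution of the VL on every day since infection. For $d\ge3$ it is enough to retest some patients after one day and the others after two. The arithmetic of the schedule matters. For example, when $d$ is even, no collection of odd gaps shorter than $d/2$ identifies the model.

The results concern identification only, and we give no estimator or rate of convergence. For the nonparametric model we have not classified all designs with $2K\ge d$, although any design that contains an identifying one determines the $F_j$ and $\q$, and hence the correlations at its own gaps. The negative part of Proposition~\ref{prop:design} exhibits indistinguishable parameter values and does not claim that they are typical. Purely discrete outcomes, other copula families, and retesting that depends on the first result are not covered.

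\begin{thebibliography}{99}

\bibitem[Allman et al.(2009)]{allman2009}
E.~S. Allman, C. Matias and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37:3099--3132, 2009.

\bibitem[Berman(1990)]{berman1990}
S.~M. Berman. A stochastic model for the distribution of HIV latency time based on T4 counts. \emph{Biometrika}, 77:733--741, 1990.

\bibitem[Chirka(1989)]{chirka1989}
E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem[Fine and Wilf(1965)]{fine1965}
N.~J. Fine and H.~S. Wilf. Uniqueness theorems for periodic functions. \emph{Proceedings of the American Mathematical Society}, 16:109--114, 1965.

\bibitem[Gassiat et al.(2016)]{gassiat2016a}
E. Gassiat, A. Cleynen and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. \emph{Statistics and Computing}, 26:61--71, 2016.

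\bibitem[Gassiat and Rousseau(2016)]{gassiat2016b}
E. Gassiat and J. Rousseau. Nonparametric finite translation hidden Markov models and extensions. \emph{Bernoulli}, 22:193--212, 2016.

\bibitem[Hall and Zhou(2003)]{hall2003}
P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. \emph{Annals of Statistics}, 31:201--224, 2003.

\bibitem[Hsu et al.(2012)]{hsu2012}
D. Hsu, S.~M. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 78:1460--1480, 2012.

\bibitem[Levine and Mazo(2022)]{levine2022}
M. Levine and G. Mazo. A smoothed semiparametric likelihood for estimation of nonparametric finite mixture models with a copula-based dependence structure. arXiv:2212.06748, 2022.

\bibitem[Liu(2026)]{liu2026}
Y. Liu. Bayesian heterogeneous copula mixtures with nonparametric margins: consistency, identifiability and tail asymmetry in physical fitness data. arXiv:2610.08317, 2026.

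\bibitem[Mohammadi and Simpson(2026)]{mohammadi2026}
M. Mohammadi and D.~G. Simpson. DReg: Distributional registration for dynamic risk prediction with an unknown time origin. arXiv:2612.37718, 2026.

\bibitem[Mumford(1976)]{mumford1976}
D. Mumford. \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.

\bibitem[Wang et al.(2022)]{wang2022}
T. Wang, S.~J. Ratcliffe and W. Guo. Time-to-event analysis with unknown time origins via longitudinal biomarker registration. \emph{Journal of the American Statistical Association}, published online 2022.

\bibitem[Woodbridge et al.(2023)]{woodbridge2023}
Y. Woodbridge, M. Mandel, Y. Goldberg and A. Huppert. Estimating mean viral load trajectory from intermittent longitudinal data and unknown time origins. arXiv:2308.08902, 2023.

\bibitem[Yakowitz and Spragins(1968)]{yakowitz1968}
S.~J. Yakowitz and J.~D. Spragins. On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 39:209--214, 1968.

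\end{thebibliography}

\section*{Appendix I: Reduction to independent days}

The margins in Lemma~\ref{lem:reduce} need not be smooth, so we replace them by holomorphic curves that satisfy the same equation. We use the following standard fact \citep[\S5]{chirka1989}. The common zero set of any family of holomorphic functions on an open subset of $\mathbb C^N$ is an analytic set, and hence a countable union of connected complex submanifolds.

We also use the next lemma, proved in Appendix~II. Let $\mathcal R$ be the ring of finite sums of products $a(s)b(t)$, with $a$ and $b$ holomorphic on the unit disc.

\begin{lemma}\label{lem:exp}
Suppose that $\sum_{i=1}^m f_ie^{h_i}=0$, with $f_i,h_i\in\mathcal R$. Then the sum over the indices $i$ with $\partial_s\partial_th_i\equiv\partial_s\partial_th_1$ is also zero.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For $(u,v)\in I^2$, divide the indices with $\rho_i\ne0$ into classes according to the value of $(\rho_i,A_i(u),B_i(v))$. For a nonempty index set $C$, let $E_C\subseteq I^2$ be the Borel set of points at which $C$ is a class. We shall prove that
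\begin{equation}\label{eq:claim}
(A_i\otimes B_i)(E_C)>0\ \text{ for some } i\in C\quad\Longrightarrow\quad\sum_{i\in C}c_i=0 .
\end{equation}

\textbf{Step 1: \eqref{eq:claim} implies the lemma}. The measures $A_i$ and $A_l$ agree on the set $Q=\{u\in I:A_i(u)=A_l(u)\}$. Indeed, a nonempty intersection of $Q$ with a compact subinterval of $I$ is a closed interval with countably many disjoint open intervals removed. All these intervals have their endpoints in $Q$, so each has the same mass under both measures. The same applies to the $B_i$.

Hence the measures $A_i\otimes B_i$, $i\in C$, coincide on $E_C$. So do the measures $P(\rho_i;A_i,B_i)$. Indeed, on $I^2$ their densities with respect to $A_i\otimes B_i$ are the Gaussian copula density with parameter $\rho_i$, evaluated at $(A_i(u),B_i(v))$.

For each $i$ with $\rho_i\ne0$, the sets $E_C$ with $i\in C$ partition $I^2$. Fix $\rho\ne0$ and sum over the sets $C$ whose members have correlation $\rho$. By \eqref{eq:claim},
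\[
\sum_{i:\rho_i=\rho}c_i\,A_i\otimes B_i=0\quad\text{and}\quad
\sum_{i:\rho_i=\rho}c_iP(\rho_i;A_i,B_i)=0\qquad\text{on } I^2 .
\]
The first identity is the assertion for $\rho$. Subtracting the second, for all $\rho\ne0$, from the hypothesis gives the assertion for $\rho=0$.

\textbf{Step 2: localization}. To prove \eqref{eq:claim}, suppose that $1\in C$ and $(A_1\otimes B_1)(E_C)>0$. Each level set in $I$ of the function $A_1$ is $A_1$-null. Discard the points $u$ at which $A_1(u)\in\{0,1\}$, or $A_1(u)+A_i(u)=1$ for some $i$. By monotonicity they lie in finitely many such level sets. Split the rest of $I$ into finitely many Borel pieces, according to which of the equations
\[
A_i(u)=A_1(u),\qquad A_i(u)=0,\qquad A_i(u)=1\qquad(i=1,\ldots,m)
\]
hold. Do the same for $v$ and the $B_i$. Membership of $(u,v)$ in $E_C$ depends only on the two pieces. So there are pieces $X$ and $Y$, of positive measure under $A_1$ and $B_1$ respectively, with $X\times Y\subseteq E_C$.

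Let $\mathcal A\supseteq C$ be the set of $i$ with $0<A_i<1$ on $X$ and $0<B_i<1$ on $Y$. For $i\in\mathcal A$ put $a_i(u)=\Phi^{-1}(A_i(u))$ and $b_i(v)=\Phi^{-1}(B_i(v))$, and let $a(u),b(v)$ be the corresponding vectors. Let
\[
\phi_\rho(\xi,\eta)=\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{\xi^2-2\rho\xi\eta+\eta^2}{2(1-\rho^2)}\Big).
\]
Fix $u_0\in X$ and $v_0\in Y$, and define an entire function on $\mathbb C^{\mathcal A}\times\mathbb C^{\mathcal A}$ by
\[
\Psi(z,w)=\sum_{i\in\mathcal A}c_i\int_{a_i(u_0)}^{z_i}\int_{b_i(v_0)}^{w_i}\phi_{\rho_i}(\xi,\eta)\,d\eta\,d\xi .
\]
A component with $i\notin\mathcal A$ gives no mass to a rectangle with corners in $X\times Y$. The hypothesis therefore gives $\Psi(a(u),b(v))=0$ on $X\times Y$.

\textbf{Step 3: holomorphic curves}. Let $\Omega_X$ be the set of $z\in\mathbb C^{\mathcal A}$ such that $z_i\ne-z_1$ for all $i$, and $z_i=z_1$ exactly for those $i$ with $A_i=A_1$ on $X$. It is an open subset of a linear subspace, and it contains $a(X)$. Define $\Omega_Y$ likewise. The analytic set
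\[
Z=\{z\in\Omega_X:\ \Psi(z,b(v))=0\text{ for all } v\in Y\}
\]
contains $a(X)$. As $X$ has positive measure and level sets are null, the coordinate $z_1$ takes uncountably many values on $Z$. It is therefore nonconstant on some connected complex submanifold contained in $Z$. So there is a holomorphic map $s\mapsto z(s)$ from the unit disc into $Z$ whose derivative $\dot z_1$ never vanishes.

The set $\{w\in\Omega_Y:\Psi(z(s),w)=0\text{ for all } s\}$ is analytic and contains $b(Y)$. The same argument gives a holomorphic map $t\mapsto w(t)$ into it with $\dot w_1$ nowhere zero. Differentiating $\Psi(z(s),w(t))=0$ in $s$ and $t$ yields
\begin{equation}\label{eq:diff}
\sum_{i\in\mathcal A}c_i\,\dot z_i(s)\,\dot w_i(t)\,\phi_{\rho_i}(z_i(s),w_i(t))=0 .
\end{equation}

\textbf{Step 4: separation of the terms}. The exponent in the $i$th term has mixed derivative $\kappa_i\dot z_i(s)\dot w_i(t)$, where $\kappa_i=\rho_i/(1-\rho_i^2)$. For $i=1$ this is nowhere zero. By Lemma~\ref{lem:exp}, we may restrict \eqref{eq:diff} to the set $\mathcal B$ of indices with $\kappa_i\dot z_i\dot w_i\equiv\kappa_1\dot z_1\dot w_1$. For $i\in\mathcal B$, the ratios $\dot z_i/\dot z_1$ and $\dot w_i/\dot w_1$ are nonzero constants. Thus $z_i=\alpha_iz_1+\mu_i$ and $w_i=\beta_iw_1+\nu_i$, with complex constants and $\alpha_i\beta_i\ne0$. The pair $(z_1(s),w_1(t))$ covers an open set, so
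\[
\sum_{i\in\mathcal B}c_i\alpha_i\beta_i\,\phi_{\rho_i}(\alpha_i\xi+\mu_i,\beta_i\eta+\nu_i)=0\qquad\text{on }\mathbb C^2 .
\]

Exponentials of polynomials, no two of which differ by a constant, are linearly independent. We may therefore restrict the sum again, to the terms whose exponent differs from that of $\phi_{\rho_1}(\xi,\eta)$ by a constant. For such a term, comparing the unique critical points of the exponents gives $\mu_i=\nu_i=0$. Comparing coefficients gives
\[
\alpha_i^2=\beta_i^2=\frac{1-\rho_i^2}{1-\rho_1^2},\qquad \alpha_i\beta_i\rho_i=\alpha_i^2\rho_1 .
\]
Hence $\rho_i=\pm\rho_1$ and $\alpha_i,\beta_i\in\{1,-1\}$. The definitions of $\Omega_X$ and $\Omega_Y$ exclude $-1$. So the remaining indices are exactly those with $z_i=z_1$, $w_i=w_1$ and $\rho_i=\rho_1$, that is, the members of $C$. Their terms add up to $(\sum_{i\in C}c_i)\phi_{\rho_1}(\xi,\eta)$, which proves \eqref{eq:claim}.
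\end{proof}

\section*{Appendix II: Independence of exponentials}

The first half of the proof is the classical shortest-relation argument of differential algebra, used for example in the Ostrowski--Kolchin theorem.

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
If $h_i$ and $h_l$ have the same mixed derivative, then $h_i-h_l$ has the form $a(s)+b(t)$, and $e^{h_i-h_l}\in\mathcal R$. Such terms can be merged. It therefore suffices to rule out a relation $\sum_if_ie^{h_i}=0$ with nonzero $f_i\in\mathcal R$ and pairwise different mixed derivatives.

Take a shortest such relation. It has at least two terms. Multiply its $s$-derivative by $f_1$, and subtract $\partial_sf_1+f_1\partial_sh_1$ times the relation itself. The first term disappears, so by minimality all the new coefficients are zero. With $h=h_2-h_1$, the second coefficient gives
\begin{equation}\label{eq:log}
f_2\,\partial_sf_1-f_1\,\partial_sf_2=f_1f_2\,\partial_sh .
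\end{equation}

The functions $f_1(\cdot,t)$ and $f_2(\cdot,t)$ all lie in one finite-dimensional complex space $V$ of holomorphic functions. The functions $\partial_sh(\cdot,t)$ lie in another, $W$. Let
\[
\mathcal E=\{\omega\in W:\ \dot fg-f\dot g=\omega fg\ \text{ for some } f,g\in V\setminus\{0\}\}.
\]
The defining equation is linear in each of $f$ and $g$. So $\mathcal E$ is the projection to $W$ of an algebraic subset of $\mathbb P(V)\times\mathbb P(V)\times W$. Projections along complex projective spaces take algebraic sets to algebraic sets \citep[Chapter~2]{mumford1976}, so $\mathcal E$ is algebraic.

It is also bounded. Otherwise, take $\omega_n\in\mathcal E$ with $\|\omega_n\|\to\infty$, and corresponding $f_n,g_n$ of norm one. Divide the equation by $\|\omega_n\|$ and pass to a convergent subsequence. The limit is $\omega fg=0$ with three nonzero holomorphic functions, which is impossible.

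A bounded complex affine algebraic set is finite. By \eqref{eq:log}, $\partial_sh(\cdot,t)\in\mathcal E$ for all $t$ outside the discrete set where $f_1(\cdot,t)$ or $f_2(\cdot,t)$ vanishes identically. By continuity, $\partial_sh(\cdot,t)$ does not depend on $t$. Thus $h_1$ and $h_2$ have the same mixed derivative, a contradiction.
\end{proof}

\end{document}
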